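# How Much Faster than Batch EM Is Variance Reduced Stochastic EM?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced stochastic EM (sEM-vr) has a fast local rate when its epoch length $M$ exceeds a squared condition number. Slow instances of EM can violate this condition. We study what tuning can achieve on both sides of it.

For E-steps with symmetric positive semidefinite Jacobians, we lower bound the local one-epoch mean-square contraction factor at every constant step size. The bound is exact in one dimension, and it shows that the logarithm in the known rate is necessary.

We then consider one-dimensional nonlinear recursions whose E-step slopes have mean $1+O(\lambda)$ and variance about $\sigma^2$, with $\log(1/\lambda)\ll M\ll\lambda^{-2}$. Under regularity assumptions, an epoch is worth at most $(1+o(1))\sigma^{-1}\sqrt{M\log(\sigma^2/(M\lambda^2))}$ batch iterations on average. This holds for all step sizes in $(0,1]$ and all minibatch sizes chosen at the start of each epoch, and a constant step size comes arbitrarily close. The same results hold for SPIDER-EM.

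As an example, we fit a symmetric two-component Gaussian mixture with unknown variance to $N$ Gaussian samples. Batch EM needs order $N^{3/4}$ passes to reach the statistical radius. With $M=N$, the best such tuning of either algorithm needs order $N^{1/4}/\sqrt{\log N}$ epochs from the worst starting point, and we find the constant.

## 1 Introduction

Expectation Maximization (EM) [7] is the standard way to fit latent variable models. Batch EM (bEM) is expensive for two reasons. Each iteration reads all $N$ observations, and the number of iterations is about $1/\lambda$, where $\lambda$ is the smallest fraction of observed information. Stochastic EM [4] has cheap iterations but loses the linear rate.

Chen, Zhu, Teh and Zhang [5] recovered a linear rate by adding the control variate of SVRG [12]. Their local bound for sEM-vr multiplies the mean-square error by $(1+\log(M/\kappa^2))\kappa^2/M$ in each epoch of $M$ samples. Here $\kappa^2=128L_f^2/\lambda^2$, and $L_f$ is a Lipschitz constant of the E-steps. The bound gives no contraction when $M\le\kappa^2$. More data need not help, because $\lambda$ can shrink with $N$. For the over-specified mixture of Dwivedi et al. [9], it has order $N^{-3/4}$.

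In this paper we ask how far this guarantee can be improved. Let $\sigma^2$ be the variance, across the data, of the E-step slope in the slow direction. Put
$$m=\frac{M\lambda^2}{\sigma^2},\qquad\text{and for }m<1,\qquad \ell=\tfrac12\log\frac1m,\qquad S=\frac{\sqrt{2M\ell}}{\sigma}.\tag{1}$$
We prove three results, each for both sEM-vr and the later SPIDER-EM [10].

1. **Mean square.** In one dimension, the best local factor with a constant step size is asymptotic to $(\log m)/(4m)$ for large $m$. It is $1-(1+o(1))\sqrt{2m\log(1/m)}$ for small $m$ with $\ell=o(M)$. For symmetric positive semidefinite Jacobians, these are lower bounds on the one-epoch factor in every dimension (Theorem 1).
2. **In probability.** For regular one-dimensional recursions with small $m$, the optimal speed-up over bEM is $S$ iterations per epoch (Theorem 2). This is $\sqrt2$ times the mean-square optimum. It cannot be improved by varying the step sizes or minibatch sizes, even if they are chosen afresh before every epoch.
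3. **An example.** On the mixture of [9], this gives the worst-case number of epochs, including its leading constant (Theorem 3).

The lower bounds hold for each problem that meets the assumptions. They concern these two algorithms, and they do not restrict momentum or line search methods.

## 2 Background

### 2.1 EM Algorithm

Let $p(x,h;\theta)$ be an exponential family with sufficient statistics $\phi(x,h)\in\mathbb R^d$. Let $R(s)$ be the parameter that the M-step returns from statistics $s$. Define
$$f_i(s)=\mathbb E[\phi(x_i,h)\mid x_i;R(s)],\qquad F=\frac1N\sum_{i=1}^Nf_i,\qquad g(s)=F(s)-s.$$
Then bEM is the iteration $s\leftarrow F(s)$.

At a fixed point $s_*$, let $J_i$ be the Jacobian of $f_i$, and let $J$ be their average. For a minimal family in its natural parametrization, $J_i=C_i\Sigma^{-1}$, where $C_i$ is the posterior covariance of $\phi$ and $\Sigma$ is its covariance under the model. In the coordinates $\Sigma^{-1/2}s$, every $J_i$ is therefore symmetric positive semidefinite.

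### 2.2 Variance Reduced EM Algorithms

An epoch starts from a snapshot $s_0$ and computes $F(s_0)$. It then follows a *schedule* $(\rho_t,b_t)_{t=1}^n$ of step sizes $\rho_t\in(0,1]$ and minibatch sizes with $\sum_tb_t\le M$. Minibatch $\mathcal B_t$ consists of $b_t$ independent uniform indices, and $f_{\mathcal B_t}$ is the corresponding average. The sEM-vr update is
$$s_t=(1-\rho_t)s_{t-1}+\rho_t\big[f_{\mathcal B_t}(s_{t-1})-f_{\mathcal B_t}(s_0)+F(s_0)\big].$$
SPIDER-EM sets $\hat F_0=F(s_0)$ and uses
$$s_t=(1-\rho_t)s_{t-1}+\rho_t\hat F_{t-1},\qquad \hat F_t=\hat F_{t-1}+f_{\mathcal B_t}(s_t)-f_{\mathcal B_t}(s_{t-1}).$$
In both cases $s_n$ is the output of the epoch and the next snapshot. A run *fails* if an iterate leaves the domain of the M-step.

A *constant step size* $\rho$ means $\rho_t=\rho$, $b_t=1$ and $n=M$. A *tuning rule* chooses the schedule at the start of each epoch, as any function of the data and the past.

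## 3 Speed Limits for Variance Reduced EM

We first write an epoch as a sum of random products. We then analyze this sum in mean square and in probability.

### 3.1 Description of an Epoch

Let $d=1$. Write $f[s,s']$ for the divided difference, with $f[s,s]=f'(s)$. Define
$$X_t=1-\rho_t+\rho_tf_{\mathcal B_t}[s_0,s_{t-1}]\quad\text{(sEM-vr)},\qquad X_t=1-\rho_t+\rho_tf_{\mathcal B_t}[s_{t-1},s_t]\quad\text{(SPIDER-EM)}.$$
Both arguments are known before $\mathcal B_t$ is drawn. If the $f_i$ are nondecreasing, then $X_t\ge0$.

Put $u_t=s_t-s_0$. For sEM-vr, $u_t=X_tu_{t-1}+\rho_tg(s_0)$. For SPIDER-EM, $\hat F_t-s_t=X_t(\hat F_{t-1}-s_{t-1})$. Hence
$$u_n=g(s_0)\sum_{t=1}^n\rho_tW_t,\qquad W_t=\prod_{j>t}X_j\ \ \text{(sEM-vr)},\qquad W_t=\prod_{j<t}X_j\ \ \text{(SPIDER-EM)}.\tag{2}$$

The value $S$ has an informal explanation. In a slow problem the factors have mean close to one, so an epoch should be worth $\rho M$ batch iterations. But $W_t$ is roughly lognormal, with log-variance up to $M\rho^2\sigma^2$. A run lasts about $e^\ell$ epochs, and an average of $e^\ell$ lognormal variables follows its mean only while the log-variance is below $2\ell$. At that threshold, $\rho M=S$.

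### 3.2 Related Works

Karimi et al. [14] showed that sEM-vr finds an $\epsilon$-stationary point in $O(N^{2/3}/\epsilon)$ iterations. Fort, Moulines and Wai [10] reduced the cost to $O(N+\sqrt N/\epsilon)$ with SPIDER-EM.

The closest upper bounds are for SVRG on strongly convex sums of nonconvex functions. Allen-Zhu [1] and Hannah et al. [11] allow step sizes of order $M^{-1/2}$, with geometric epoch lengths. This corresponds to a speed-up of order $\sqrt M$. Theorem 2 gains a further factor $\sqrt\ell$ in one dimension and shows that nothing more is available.

Oracle lower bounds for finite sums [11, 16, 17] apply to larger classes of algorithms. They use specially constructed functions, so they do not give the running time on a specified model.

Recursions of the form (2) are classical [15]. The threshold described above is the freezing transition of Derrida's random energy model [8], studied for general sums of exponentials in [3]. Moments of order close to one and the quantity $\mathbb E[X\log X]$ were used in this way by Kahane and Peyrière [13]. The second-moment operator in Theorem 1 is standard for least-mean-squares algorithms [6].

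### 3.3 Local Convergence Rate

Fix a constant step size. Let $G$ be the random Jacobian of the epoch map at $s_*$. Define $r_1(\rho)=\sup_{\|z\|=1}\mathbb E\|Gz\|^2$, and let $r_\infty(\rho)$ be the spectral radius of $\mathbb E[G\otimes G]$.

Suppose that, from every start near $s_*$ and for every $E$, the mean-square error after $E$ epochs is at most $Cq^E$ times the initial one. Differentiating along each of the finitely many index sequences gives $q\ge r_\infty$. If $C=1$, as in [5], it also gives $q\ge r_1$.

**Theorem 1.** *If*

> *(a) every $J_i$ is symmetric positive semidefinite,*
>
> *(b) $J$ has largest eigenvalue $1-\lambda<1$ with unit eigenvector $v$, and $\sigma^2=\mathrm{Var}_i(v^\top J_iv)$,*

*then for both algorithms and every $\rho\in(0,1]$, with $a=1-\rho\lambda$,*
$$r_1(\rho)\ \ge\ r(\rho):=a^{2M}+\rho^2\sigma^2\sum_{t=0}^{M-1}(1-a^t)^2(a^2+\rho^2\sigma^2)^{M-1-t}.\tag{3}$$
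*If $d=1$, then $r_1=r_\infty=r$.*

*In particular, let $M\to\infty$ with $\sigma$ bounded away from $0$ and $\infty$, and put $r_*=\inf_\rho r(\rho)$.*

> *(i) If $m\to\infty$, then $r_*=(1+o(1))(\log m)/(4m)$.*
>
> *(ii) If $m$ is bounded away from $0$ and $\infty$, then $r_*$ is eventually bounded away from $0$ and $1$.*
>
> *(iii) If $m\to0$ and $\ell=o(M)$, then $r_*=1-(\sqrt2+o(1))\lambda S$. If also $\log d=o(\ell)$, then $\inf_\rho r_\infty(\rho)\ge1-(2+o(1))\lambda S$.*

**Remarks.** Part (i) shows that the form of the rate in [5] is right, including its logarithm. The proof of (3) works for every eigenpair of $J$. If some eigenpair is in regime (ii), then $r_1\le1$ forces $\rho=O(M^{-1/2})$, by (6) below. So the factor $\sqrt\ell$ is not available for all models.

*Proof.* Let $H=I-J$ and $D=I-\rho H\succeq0$. Here $X_t=(1-\rho)I+\rho J_{i_t}\succeq0$. Linearizing the updates gives
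$$G=I-\rho BH,\qquad B=\sum_{k=0}^{M-1}\Pi_k,\qquad \mathbb EG=D^M.$$
For sEM-vr, $\Pi_k=X_M\cdots X_{M-k+1}$. For SPIDER-EM, $\Pi_k=X_k\cdots X_1$. The two matrices $B$ are transposes of each other in law. We use only $\mathbb EG$, $v^\top Bv$ and $\operatorname{tr}(BH)$, so it suffices to treat sEM-vr.

Let $Y$ be the value of $\rho\lambda B$ in the scalar problem with slopes $v^\top J_iv$. Then $Y=Y_M$, where $Y_t=(v^\top X_tv)Y_{t-1}+\rho\lambda$ and $Y_0=0$. With $\beta=a^2+\rho^2\sigma^2$,
$$\mathbb EY_t=1-a^t,\qquad \mathrm{Var}\,Y_{t+1}=\beta\,\mathrm{Var}\,Y_t+\rho^2\sigma^2(1-a^t)^2.$$
Thus $\mathbb E(1-Y)^2=r(\rho)$, which settles $d=1$.

In general, $\mathcal T=\mathbb E[X_t\otimes X_t]$ is symmetric positive semidefinite. Put $w=v\otimes v$. Jensen's inequality for the spectral measure of $w$ gives $w^\top\mathcal T^jw\ge(w^\top\mathcal Tw)^j=\beta^j$. For $j\le k$ we have $\mathbb E[\Pi_j\otimes\Pi_k]=\mathcal T^j(I\otimes D^{k-j})$, so
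$$\mathbb E[(v^\top\Pi_jv)(v^\top\Pi_kv)]\ge a^{k-j}\beta^j.$$
The right side is the value in the scalar problem. Hence $\rho\lambda v^\top Bv$ has the mean of $Y$ and at least its second moment. This gives $\mathbb E(v^\top Gv)^2\ge r(\rho)$ and proves (3).

For $r_\infty$, compute a trace in a product eigenbasis of $H$. All diagonal terms are nonnegative, and keeping the one at $w$ gives
$$\mathbb E[\operatorname{tr}(\Pi_jH)\operatorname{tr}(\Pi_kH)]=\operatorname{tr}\big[\mathcal T^j(H\otimes D^{k-j}H)\big]\ge\lambda^2a^{k-j}\beta^j.$$
So $\mathbb E(d-\operatorname{tr}G)^2\ge\mathbb EY^2$. Also $\mathbb E(\operatorname{tr}G)^2=\operatorname{tr}\mathbb E[G\otimes G]\le d^2r_\infty$. Finally, independent copies satisfy $\mathbb E(v^\top G_E\cdots G_1v)^2\ge a^{2ME}$. Therefore
$$\mathbb EY^2\le d^2(1+\sqrt{r_\infty})^2,\qquad r_\infty\ge a^{2M}.\tag{4}$$
Parts (i)–(iii) follow from scalar estimates, given in Appendix A. ∎

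**Comparison with bEM:** One batch iteration has factor $(1-\lambda)^2$. In regime (iii), the best one-dimensional epoch is therefore worth $S/\sqrt2$ batch iterations in mean square. In any fixed dimension, its long-run worth is at most $(1+o(1))S$.

### 3.4 Convergence in Probability

Mean-square bounds can be driven by rare events, and Theorem 1 concerns a linearization. We now study typical runs of the nonlinear algorithms.

Take a sequence of one-dimensional problems indexed by $N$. After an affine change of variable, the task is to move from $0$ to $1$. Let $T$ be the first epoch whose output is at least $1$, with $T=\infty$ if the run fails first. Put $T_0=\int_0^1ds/g(s)$.

**Theorem 2.** *Suppose that there are constants $c,C,\sigma>0$ and a sequence $\lambda=\lambda_N$ such that*

> *(a) the $f_i$ are nondecreasing and $C^1$ on an interval $\mathcal S_N$ that eventually contains every bounded set, and $c\lambda\le g\le C\lambda$ on $[0,1]$;*
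>
> *(b) uniformly on each bounded set, $F'=1+O(\lambda)$ and $\frac1N\sum_i(f_i'-\xi_i)^2\to0$, where the numbers $\xi_i\ge0$ have average $1$, variance tending to $\sigma^2$, and bounded fourth moment;*
>
> *(c) for $s_0\in[0,1]$ and $s\ge s_0$ in $\mathcal S_N$, we have $F[s_0,s]\le1+C\lambda$ and $\frac1N\sum_i|f_i[s_0,s]-1|\ge c$;*
>
> *(d) $m\to0$ and $\ell=o(M)$, in the notation of (1).*

*Then for both algorithms and every $\epsilon\in(0,1/2]$:*

> *(i) $\Pr(T\le(1-\epsilon)T_0/S)\to0$, uniformly over tuning rules.*
>
> *(ii) With the constant step size $\rho=(1-\epsilon)S/M$, we have $\Pr(T\le(1+5\epsilon)T_0/S)\to1$, and the overshoot tends to zero in probability. This holds uniformly over starting points in $[0,1)$.*

**Remarks.** Assumption (b) says that each E-step is nearly affine on the scale of the task. The drift $g/\lambda$ may still be nonlinear. Assumption (c) controls the excursions that sEM-vr makes with large steps, so we need not assume that the iterates stay in a neighborhood.

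The proof is in Appendix B. We sort the terms of (2) by the total entropy of their factors. Terms with low entropy obey a law of large numbers across epochs. Terms with high entropy are negligible. The intermediate terms carry little step size, whatever the schedule.

**Comparison with bEM:** A batch iteration increases $\int_0^sdy/g(y)$ by $1+O(\lambda)$, so bEM needs $(1+o(1))T_0$ iterations. The optimal speed-up is therefore $S$.

**Comparison with Theorem 1:** For affine E-steps, Appendix A shows that $r(\rho)>1$ once $\rho M$ exceeds $S/\sqrt2$ by a fixed factor. The step sizes that are fastest in probability are thus unstable in mean square.

## 4 Applications

We apply the results to two over-specified mixtures. In both, the $x_i$ are independent $\mathcal N(0,1)$ samples and $M=N$. A bar denotes a sample average.

### 4.1 Gaussian Mixture with Known Variance

Consider $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$, the toy model of [5] with equal weights. Here $f_i(\mu)=x_i\tanh(\mu x_i)$. The map $F$ is concave on $\mu\ge0$, and $F(\mu)=\overline{x^2}\mu-\overline{x^4}\mu^3/3+O_P(\mu^5)$.

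If $\overline{x^2}<1$, the maximizer is $0$ and $\lambda=1-\overline{x^2}$. Otherwise $\lambda=(2+o_P(1))(\overline{x^2}-1)$. In both cases $\sigma^2\to2$. So $m$ converges in law to $Q^2(1+3\cdot\mathbb 1_{Q>0})$, with $Q$ standard normal.

This model lies in regime (ii) of Theorem 1. A tuned epoch contracts locally by a constant factor, which takes bEM order $\sqrt N$ passes. No constant step size makes that factor tend to zero.

### 4.2 Gaussian Mixture with Unknown Variance

Now consider $\frac12\mathcal N(\mu,\omega^2)+\frac12\mathcal N(-\mu,\omega^2)$, with label $h=\pm1$ and statistics $(hx,x^2)$. We initialize the second statistic at $\overline{x^2}$, where both algorithms leave it, and rescale the data so that $\overline{x^2}=1$. Then $\omega^2=1-\mu^2$ and
$$f_i(\mu)=x_i\tanh\frac{\mu x_i}{1-\mu^2},\qquad -1<\mu<1.$$
Dwivedi et al. [9] identified the statistical radius $N^{-1/8}$ and the batch running time $N^{3/4}$ for this model.

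Fix $z_1>0$, and let $T$ be the first epoch whose output satisfies $|\mu|\le z_1N^{-1/8}$. Put $\zeta=\sqrt N(\overline{x^4}-3)$, which is asymptotically $\mathcal N(0,24)$. The event $\zeta\ge-z_1^4$ keeps the fixed points inside the target, and its limiting probability tends to one as $z_1$ grows. On this event define
$$\mathcal I=\int_{z_1}^\infty\frac{3\,dz}{z^3(\zeta+2z^4)},\qquad E_N=\frac{2\,\mathcal I\,N^{1/4}}{\sqrt{\log N}}.\tag{5}$$

**Theorem 3.** *Fix $\epsilon>0$ and let $N$ be large. For all data sets with $\zeta\ge-z_1^4$, outside a set of probability $\epsilon$, both algorithms satisfy the following.*

> *(i) There is a start $\mu_0\in(0,1/2]$ from which every tuning rule has $\Pr(T\ge(1-\epsilon)E_N)\ge1-\epsilon$.*
>
> *(ii) There is a tuning rule with $\Pr(T\le(1+\epsilon)E_N)\ge1-\epsilon$ from every start in $[-1/2,1/2]$.*

The start in (i) is a large multiple of $N^{-1/8}$. The rule in (ii) uses a warm-up, followed by a constant step size just below $\frac12\sqrt{(\log N)/N}$. The proof is in Appendix C.

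Changing the epoch length helps very little. An epoch of $M$ samples costs $N+2M$ E-step evaluations, so (ii) costs about $6\,\mathcal I N^{5/4}/\sqrt{\log N}$. Appendix C shows that no fixed choice of $M$ lowers the constant $6$ below $4\sqrt2$.

## 5 Conclusions and Discussions

For long epochs and constant step sizes, the one-epoch guarantee of Chen et al. has the right dependence on $M$ and $\lambda$. For short epochs on regular one-dimensional problems, the optimal speed-up is $S$, and SPIDER-EM has the same limit. An ordinary mixture fitted to i.i.d. data falls in this second regime.

Theorem 2 uses the positivity of the products in (2), and we do not know its analogue in higher dimension. It also excludes step sizes that react to samples drawn within the current epoch. Both cases remain open.

## References

[1] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

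[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[3] G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 2005.

[4] O. Cappé and E. Moulines. On-line expectation-maximization algorithm for latent data models. *JRSS B*, 2009.

[5] J. Chen, J. Zhu, Y. W. Teh and T. Zhang. Stochastic expectation maximization with variance reduction. *NeurIPS*, 2018.

[6] A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

[7] A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.

[8] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[9] R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan and B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. *AISTATS*, 2020.

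[10] G. Fort, E. Moulines and H.-T. Wai. A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS*, 2020.

[11] R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[12] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[13] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 1976.

[14] B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019.

[15] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.

[16] Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

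[17] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## A Remaining Proof of Theorem 1

Put $x=\rho\lambda M$ and $V=M\rho^2\sigma^2=x^2/m$. The second term of (3) is $\mathrm{Var}\,Y$. For a lower bound, keep the terms $t\ge M/2$ and use $\beta\ge a^2$ and $1-a^2\le2\rho\lambda$. For an upper bound, use $1-a^t\le x$ and $\beta\le1+V/M$. For $M\ge2$ this gives
$$(1-x/M)^{2M}+\frac{x}{2m}(1-e^{-x/2})^3\ \le\ r(\rho)\ \le\ e^{-2x}+Vx^2e^V.\tag{6}$$
Fix a small $\eta>0$, to be sent to zero at the end. Every step size that we select below tends to zero, so it is admissible.

**(i)** If $x\le\frac{1-\eta}2\log m$, the first term on the left of (6) is at least $m^{-1+\eta-o(1)}$. Otherwise the second is at least $(1-\eta-o(1))(\log m)/(4m)$. Conversely, take $x=\frac12\log m$ and bound the sum in (3) by a geometric series:
$$r\le\frac1m+\frac{x/m}{2-x/M-x/m}=(1+o(1))\frac{\log m}{4m}.$$

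**(ii)** The left side of (6) is bounded away from zero, as one sees by separating $x\le1$ from $x>1$. The right side is bounded away from one for a small fixed $x$.

**(iii)** Recall that $\sqrt m=e^{-\ell}$ and $\lambda S=\sqrt{2m\ell}$. At $V=(1-\eta)\ell$ we have $Vx^2e^V=xV^{3/2}e^{-\eta\ell}=o(x)$. So $r\le1-(2-o(1))\sqrt{(1-\eta)m\ell}$.

Now let $V\ge\ell$. Keep the terms $k\le t<2k$ in (3), where $k=\lceil M/V\rceil=o(M)$. For these terms $1-a^t\ge\frac12\sqrt{m/V}$. Also $\beta\ge1+(1-2\sqrt{m/V})V/M$. Put $U=M\log(1+V/M)$. Since $V/M\le\sigma^2$, we have $V=O(U)$ and $U\to\infty$. By concavity of the logarithm,
$$\mathrm{Var}\,Y\ge\frac m{4V}\,\beta^{M-2k}\ge m\,e^{(1-o(1))U}.\tag{7}$$

If $V\ge(1+\eta)\ell$, then $U\ge(1+\eta-o(1))\ell$, because $\ell=o(M)$. So (7) exceeds $2x=\sqrt m\,e^{o(U)}$, and $r\ge1-2x+\mathrm{Var}\,Y>1$. For smaller $V$, we have $r\ge1-2x\ge1-2\sqrt{(1+\eta)m\ell}$. This proves the claim for $r_*$.

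If $V\ge(2+\eta)\ell$, then (7) eventually exceeds $e^{\eta\ell/2}>4d^2$, and (4) gives $r_\infty>1$. Otherwise (4) gives $r_\infty\ge1-2\sqrt{(2+\eta)m\ell}$. ∎

## B Proof of Theorem 2

Fix $\eta\in(0,1/2]$ and $K\ge4$. Constants $c,C$ do not depend on $\eta$ or $K$, while $C_*$ and the $o(\cdot)$ terms may. All estimates are uniform over snapshots $s_0\in[0,1)$ and over schedules. Note that $\lambda S=\sqrt{2\ell}\,e^{-\ell}\to0$.

Until Section B.4 we consider one epoch, and $\mathbb E_t$ denotes expectation given everything before $\mathcal B_t$ is drawn. Define
$$\gamma_t=\rho_t/\sqrt{b_t},\qquad X_t^0=1-\rho_t+\rho_t\xi_{\mathcal B_t},\qquad \tau_t=2\,\mathbb E[X_t^0\log X_t^0].$$
Let $\tilde X_t=X_t$ if the run has not failed and both arguments of the divided difference lie in $[0,K]$. Otherwise let $\tilde X_t=X_t^0$. Form the products $\tilde W_t$ as in (2), and put $Z=\sum_t\rho_t\tilde W_t$.

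The *age* $V_t$ of term $t$ is the sum of $\tau_j$ over the factors in $W_t$. It depends only on the schedule and the data.

### B.1 One Factor

**Lemma 1.** *We have $c\gamma_t^2\le\tau_t\le C\gamma_t^2$. If $\gamma_t\le(\ell/M)^{1/8}$, then $\tau_t=(1+o(1))\sigma^2\gamma_t^2$. There is a fixed $\delta\in(0,1/2)$ such that, for large $N$,*
$$|\mathbb E_t\tilde X_t-1|\le C_*\rho_t\lambda,\qquad \mathbb E_t\tilde X_t^{1\pm\delta}\le\exp\Big(C_*\rho_t\lambda\pm\frac\delta2\big(1\pm\frac\eta2\big)\tau_t\Big).\tag{8}$$

*Proof.* We omit the index $t$. Let $k_p(y)=\int_0^1(1-q)(1+q(y-1))^{p-2}dq$. Taylor's formula gives
$$y^p=1+p(y-1)+p(p-1)(y-1)^2k_p(y),\qquad \tau=2\,\mathbb E[(X^0-1)^2k_1(X^0)].$$
On $(p,y)\in[\frac12,\frac32]\times[0,\infty)$, the function $k$ is positive and continuous, and it tends to zero uniformly as $y\to\infty$. So it is bounded and uniformly continuous. Also $k_p(1)=\frac12$.

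By (b), $\mathbb E(X^0-1)^2=(1+o(1))\sigma^2\gamma^2$ and $\mathbb E(X^0-1)^4\le C\gamma^4$. Hence at least half of the second moment comes from a fixed bounded range of $X^0$, on which $k_1\ge c$. This gives $\tau\asymp\gamma^2$. If $\gamma\to0$, then $k_1(X^0)\to\frac12$ in $L^2$, and Cauchy–Schwarz gives the asymptotic formula.

Divided differences are averages of derivatives. So (b) gives the first part of (8), and also
$$\|\tilde X-X^0\|_2\le C_*\rho\lambda+o(\gamma)=o(\gamma).$$
The last step uses $\rho\lambda\le\gamma\lambda\sqrt M$. Cauchy–Schwarz and uniform continuity then give
$$\mathbb E_t[(\tilde X-1)^2k_p(\tilde X)]=\mathbb E[(X^0-1)^2k_p(X^0)]+o(\gamma^2).$$
The expectation on the right differs from $\tau/2$ by at most $C\|k_p-k_1\|_\infty\tau$. Taking $p=1\pm\delta$ with $\delta$ small proves (8). ∎

Let $A$ be a set of iterations with $\sum_A\tau_t\le V$. Since $\rho_t=\gamma_t\sqrt{b_t}$, Cauchy–Schwarz gives
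$$\sum_A\rho_t\le C\sqrt{MV},\qquad\text{and}\qquad\sum_A\rho_t\le\frac{\sqrt{MV}}\sigma+o(S)\quad\text{if }V=O(\ell).\tag{9}$$
For the second bound, treat separately the iterations with $\gamma_t>(\ell/M)^{1/8}$. There are $O(\ell(M/\ell)^{1/4})=o(S)$ of them, and each has $\rho_t\le1$.

In particular, $\lambda\sum_A\rho_t\le Ce^{-\ell}\sqrt V$. This is $o(1+V)$ in general, and $o(1)$ when $V=O(\ell)$.

### B.2 One Epoch

**Lemma 2.** *Fix $p\in(0,1)$ and $\alpha>0$. Suppose adapted nonnegative factors satisfy $\mathbb E_tX_t\le e^{C_*\rho_t\lambda}$ and $\mathbb E_tX_t^p\le e^{C_*\rho_t\lambda-\alpha\tau_t}$. Then for either product in (2) and all $V\ge0$,*
$$\mathbb E\Big(\lambda\sum_{V_t>V}\rho_tW_t\Big)^p\le C_*e^{-p\ell-(\alpha-o(1))V}.$$

*Proof.* Group the terms by $V_t\in(k,k+1]$, for $k=V,V+1,\dots$. Each group is an interval of iterations with $\sum\tau_t\le C$. Write its contribution as $WW'$, where $W$ is the shortest product in the group.

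The factors in $W$ and those in $W'$ belong to disjoint time intervals. Conditionally on the start of its interval, $W'$ has mean at most $Ce^{-\ell}$, by (9). Likewise $W^p$ has conditional mean at most $C_*e^{-(\alpha-o(1))k}$. Condition on the earlier interval and apply Jensen's inequality to $W'$. This gives $\mathbb E(WW')^p\le C_*e^{-p\ell-(\alpha-o(1))k}$. Now sum over $k$, using subadditivity of $y^p$. ∎

Write $Z=Z'+Z''$, where $Z'$ contains the terms of age at most $2(1-\eta)\ell$.

**Lemma 3.** *For large $N$,*
$$\mathbb EZ'\le S,\qquad \mathbb E(\lambda Z')^{1+\delta}=o(\lambda S),\qquad \mathbb E\min\{1,\lambda Z''\}\le2\sqrt\eta\,\lambda S.$$

*Proof.* Terms of age $O(\ell)$ have $\mathbb E\tilde W_t=1+o(1)$. By (9), the step sizes in $Z'$ sum to at most $(\sqrt{1-\eta}+o(1))S$. This gives the first claim. Minkowski's inequality and (8) give the second:
$$\mathbb E(\lambda Z')^{1+\delta}\le C_*(\lambda S)^{1+\delta}e^{\delta(1+\eta/2)(1-\eta)\ell}\le C_*\lambda S\,\ell^{\delta/2}e^{-\delta\eta\ell/2}.$$

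The terms with ages in $(2(1-\eta)\ell,\,2(1+\eta)\ell]$ have total mean at most $(\sqrt{2\eta}+o(1))S$, again by (9). For the older terms, use $\min\{1,y\}\le y^{1-\delta}$ and Lemma 2 with $\alpha=\frac\delta2(1-\frac\eta2)$. Since $(1-\frac\eta2)(1+\eta)\ge1+\frac\eta4$, they contribute at most $C_*e^{-(1+\delta\eta/5)\ell}=o(\lambda S)$. ∎

### B.3 Excursions

**Lemma 4.** *Outside an event of probability $(C/K+o(1))\lambda S$, the following hold.*

> *(i) For any schedule, either the epoch fails or $\min\{u_n,1\}\le g(s_0)Z+e^{-2\ell}$.*
>
> *(ii) For a constant step size $\rho\le S/M$, the epoch does not fail and $u_n=g(s_0)Z$.*

*Proof.* We use a maximal inequality. Let $y_t=X_ty_{t-1}+c_t$ start from zero, with deterministic inputs $c_t\ge0$. Suppose $X_t\ge0$, $\mathbb E_tX_t\le e^{C_*\rho_t\lambda}$, and $\sum\tau_t=O(\ell)$ over the iterations concerned. Then
$$\Big(y_t+\sum_{j>t}c_j\Big)\exp\Big(-C_*\lambda\sum_{j\le t}\rho_j\Big)$$
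is a nonnegative supermartingale, so
$$\Pr(\max_ty_t>y)\le\frac2y\sum_tc_t.\tag{10}$$

(ii) The true and modified factors agree until an iterate exceeds $K$. That requires the modified displacement to exceed $K-1$. Its probability is at most $C\lambda S/K$, by (10) for sEM-vr. For SPIDER-EM the displacement is nondecreasing, and Markov's inequality gives the same bound.

(i) For SPIDER-EM, either $u_n=g(s_0)Z$, or an iterate exceeds $K$ and then $g(s_0)Z\ge1$. So the claim always holds.

For sEM-vr, continue the recursion with the factors $X_t^0$ after a failure. By (c), $\mathbb E_tX_t\le1+C\rho_t\lambda$ wherever the iterate is. We also need a square-root moment that is valid everywhere.

Let $\bar\chi$ be an average of $b$ independent copies of a variable $\chi$, and let $\chi'$ be another copy. Symmetrization and Khintchine's inequality give $\mathbb E|\bar\chi|\ge\mathbb E|\chi-\chi'|/\sqrt{8b}$. Also $\mathbb E|\bar\chi|\ge|\mathbb E\chi|$. Together these imply $\mathbb E|\bar\chi|\ge\mathbb E|\chi|/(4\sqrt b)$. Hence $\mathbb E_t|X_t-1|\ge c\gamma_t$, by (c), or by (b) after a failure.

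Now use $2\sqrt X=1+X-(\sqrt X-1)^2$ and $(\mathbb E|X-1|)^2\le\mathbb E(\sqrt X-1)^2\,\mathbb E(\sqrt X+1)^2$. They give
$$\mathbb E_t\sqrt{X_t}\le e^{C\rho_t\lambda-c\tau_t}.\tag{11}$$

Let $u_t^{>V}$ be the part of $u_t$ that comes from inputs $\rho_jg(s_0)$ with $V_j>V$. Put $\Lambda=C_1\ell$ for a large constant $C_1$, and let $t_1$ be the first iteration with $V_{t_1}\le\Lambda$. Apply Lemma 2 with $p=\frac12$, both to the whole epoch and to the epoch cut at $t_1$. We get
$$\mathbb E\big(u_n^{>\Lambda}\big)^{1/2}\le e^{-3\ell},\qquad \mathbb E\big(u_{t_1}^{>2\Lambda}\big)^{1/2}\le e^{-3\ell}.$$
We exclude three events.

- $u_n^{>\Lambda}>e^{-2\ell}$. By Markov's inequality, this has probability at most $e^{-2\ell}$.
- $u_t^{>2\Lambda}>1$ for some $t\ge t_1$. This part receives no input after $t_1$. By (11), its square root is then a supermartingale up to a factor $1+o(1)$. So the probability is at most $2e^{-3\ell}$.
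- $u_t-u_t^{>2\Lambda}>K-2$ for some $t$. By (9) and (10), this has probability at most $C\lambda S/K$.

Outside these events, $s_t\le K$ for all $t\ge t_1$. If the epoch has not failed, then $X_t=\tilde X_t$ for $t>t_1$, and so $u_n-u_n^{>\Lambda}\le g(s_0)Z$. ∎

### B.4 Many Epochs

Let $\Phi(s)=\lambda\int_0^sdy/g(y)$, so that $\Phi(1)=\lambda T_0\asymp1$. By (a) and (b), for $0\le s\le s+y\le1$,
$$\Phi(s+y)-\Phi(s)=\frac{\lambda y}{g(s)}(1+O(y)).\tag{12}$$

Consider $E\le C/(\lambda S)$ epochs, with $Z_e=0$ after arrival or failure. The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum D_e|^q\le2\sum\mathbb E|D_e|^q$ for martingale differences and $1\le q\le2$. With $q=1+\delta$ and Lemma 3, we obtain
$$\lambda\sum_{e\le E}\big(Z_e'-\mathbb E[Z_e'\mid\text{past}]\big)=o_P(1),\qquad \max_{e\le E}\lambda Z_e'=o_P(1).\tag{13}$$
Lemma 3 also gives $\Pr(\lambda\sum_eZ_e''>\eta^{1/4})\le C\eta^{1/4}$. The exceptional events of Lemma 4 have total probability at most $C/K+o(1)$.

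**(i)** Take $E=\lfloor(1-\epsilon)T_0/S\rfloor$, and cut the trajectory at $1$. Combine (12), (13), Lemma 4(i) and $Ee^{-2\ell}=o(1)$. With probability at least $1-C\eta^{1/4}-C/K-o(1)$, the total increase of $\Phi$ is at most
$$(1+C\eta^{1/4})\big[(1-\epsilon)\Phi(1)+2\eta^{1/4}\big].$$
For small $\eta$ this is less than $\Phi(1)$, so $T>E$. Let $N\to\infty$, and then $\eta\to0$ and $K\to\infty$.

**(ii)** Take $\eta=\epsilon$. By Lemma 1, every age is at most $(1+o(1))2(1-\epsilon)^2\ell$. So $Z=Z'$ and $\mathbb EZ=(1+o(1))\rho M$.

Let $E=\lceil(1+\epsilon)T_0/(\rho M)\rceil$, which is eventually at most $(1+5\epsilon)T_0/S$. Suppose that no exceptional event of Lemma 4 occurs and that $T>E$. Then (12) and (13) show that $\Phi$ has increased by $(1+\epsilon)\Phi(1)-o_P(1)$. It cannot increase by more than $\Phi(1)$, so this event has vanishing probability. The overshoot is at most $C\max_e\lambda Z_e'=o_P(1)$. Finally let $K\to\infty$. ∎

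## C Proof of Theorem 3

### C.1 The Data

Let $F_\infty(\mu)=\mathbb E[x\tanh(\kappa_\mu x)]$, where $x\sim\mathcal N(0,1)$ and $\kappa_\mu=\mu/(1-\mu^2)$. Both $F$ and $F_\infty$ are monotone and extend continuously to $[-1,1]$. So $\sup|F-F_\infty|\to0$ in probability.

After discarding probability $\epsilon$, we may assume the following.

- $\zeta$ is bounded and $\sup|F-F_\infty|=o(1)$.
- The even sample moments up to order ten are within $N^{-2/5}$ of their Gaussian values.
- At least $1\%$ of the data satisfy $|x_i|\le1/20$.

We argue along an arbitrary sequence of such data sets, which makes the conclusions uniform over them.

Expand $\tanh y=y-y^3/3+2y^5/15-17y^7/315+\cdots$ and $\kappa_\mu=\mu+\mu^3+\cdots$. For $|\mu|\le\frac12$,
$$\mu-F(\mu)=\frac{\zeta}{3\sqrt N}\mu^3+O(N^{-2/5})\mu^5+\Big(\frac23+o(1)\Big)\mu^7+O(|\mu|^9).\tag{14}$$
Indeed, at the Gaussian moments the coefficients of $\mu^3,\mu^5,\mu^7$ in $F$ are $1-1$, $1-3+2$ and $1-6+10-\frac{17}3$. The ninth derivative of $f_i$ is at most $C(1+x_i^{10})$ in absolute value. This bounds the remainder and allows (14) to be differentiated.

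Next, $F_\infty(\mu)<\mu$ on $(0,1]$. Gaussian integration by parts gives $F_\infty(\mu)=\kappa_\mu(1-\mathbb E\tanh^2(\kappa_\mu x))$. If $F_\infty(\mu)\ge\mu$ for some $\mu\in(0,1)$, then $\mathbb E\tanh^2(\kappa_\mu x)\le\mu^2$. Strict Cauchy–Schwarz then gives $F_\infty(\mu)<\mu$, a contradiction. Also $F_\infty(1)=\mathbb E|x|<1$.

Combining this with (14) and $\zeta\ge-z_1^4$, we obtain
$$\mu-F(\mu)\asymp\mu^7\ \text{ on }[z_1N^{-1/8},1),\qquad |F'(\mu)-1|\le C\mu^6\ \text{ on }[z_1N^{-1/8},\tfrac12].\tag{15}$$

### C.2 Applying Theorem 2

Fix $z_0>2z_1$, and use the coordinate $s=(z_0-N^{1/8}\mu)/(z_0-z_1)$. This change preserves slopes. Take $\lambda=N^{-3/4}$, $\xi_i=x_i^2$ and $\sigma^2=2$. Then $\ell\sim\frac14\log N$ and $S\sim\frac12\sqrt{N\log N}$, so (d) holds.

Assumption (a) follows from (15). Assumption (b) follows from (14) and the bound $|f_i'(\mu)-x_i^2|\le C\mu^2x_i^2(1+x_i^2)$, valid for $|\mu|\le\frac12$.

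For (c), let $\mu_0\in[z_1,z_0]N^{-1/8}$ and $\mu\le\mu_0$. If $\mu\ge-z_1N^{-1/8}$, then (14) gives $F[\mu,\mu_0]\le1+C\lambda$. Otherwise $F(\mu)>\mu$ by oddness, while $F(\mu_0)<\mu_0$, so $F[\mu,\mu_0]<1$.

Each datum with $|x_i|\le1/20$ has $f_i[\mu,\mu_0]\le\frac12$. For $\mu\ge-\frac12$ this follows from $f_i'\le3x_i^2$, and for $\mu<-\frac12$ from $|f_i|\le|x_i|$. So (c) holds.

By (14),
$$T_0=(1+o(1))N^{3/4}\int_{z_1}^{z_0}\frac{3\,dz}{z^3(\zeta+2z^4)}.$$
Taking $z_0$ large proves part (i). Theorem 2(ii) proves part (ii) for starts with $|\mu_0|\le z_0N^{-1/8}$, with any prescribed slack.

### C.3 The Warm-up

By symmetry, consider a snapshot $\mu\in(z_0N^{-1/8},\frac12]$. Use the constant step size defined by
$$N\rho\mu^6=w(\mu):=\min\{N^{-1/10},\ c_1\mu^6\sqrt{N\log N}\},$$
where $c_1$ is a small constant. Call the epoch *bad* if an iterate leaves $[\mu/2,\mu]$, and replace the factors by $1$ from then on.

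By (15), $|\mathbb E_tX_t-1|\le C\rho\mu^6$ and $\mathbb E_tX_t^2\le1+C\rho\mu^6+C\rho^2$. Put $U_t=|u_t|/\mu$. Then (2) and Minkowski's inequality give
$$\mathbb EU_N\ge cw,\qquad \mathbb EU_N^2\le Cw^2e^{CN\rho^2}\le Cw^2N^{1/20}\le CwN^{-1/20}.$$
For both algorithms, $(1-C\rho\mu^6)^{-t}U_t$ is a nonnegative submartingale. Doob's inequality and Cauchy–Schwarz therefore give
$$\Pr(\text{bad})\le CwN^{-1/20},\qquad \mathbb E[U_N;\text{ not bad}]\ge cw.\tag{16}$$

Stop the warm-up at the first bad epoch, or when $\mu\le z_0N^{-1/8}$. A good epoch lowers $\log\mu$ by at least $U_N$. So (16) gives $\mathbb E\sum_ew(\mu_e)\le C\log N$, and the probability of any bad epoch is $o(1)$.

Let $\Psi(\mu)=\int_\mu^{1/2}dy/(y\,w(y))$. Since $w$ is nondecreasing, a good epoch raises $\Psi$ by at least $U_N/w(\mu)$. By (16), the expected length of the warm-up is at most
$$C\,\Psi\big(\tfrac12z_0N^{-1/8}\big)\le CN^{1/10}\log N+Cz_0^{-6}N^{1/4}/\sqrt{\log N}.$$
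Here $C$ does not depend on $z_0$. For large $z_0$ this is an arbitrarily small fraction of $E_N$. Markov's inequality and Section C.2 complete part (ii). ∎

### C.4 Other Epoch Lengths

Start as in part (i), and charge $N+2M$ evaluations per epoch.

- If $M\ge N^{1.3}$, a single epoch costs more than $N^{5/4}$.
- If $N/\log^2N\le M\le N^{1.3}$, Theorem 2 applies with $S\le(\frac12+o(1))\sqrt{M\log N}$. Since $N+2M\ge2\sqrt{2NM}$, the cost is at least $(4\sqrt2-o_P(1))T_0\sqrt{N/\log N}$.
- If $M$ is smaller still, its schedules are admissible under the budget $\lceil N/\log^2N\rceil$. Each epoch costs at least $N$, so Theorem 2 gives a cost of order at least $T_0\sqrt{N\log N}$.

Letting $z_0\to\infty$ gives the constant $4\sqrt2$ stated in Section 4.2.
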